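# The Price of Playing the Best Neighbour: TS-MaxN and the Irredundance Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The TS-MaxN policy for bandits with graph feedback draws an arm by Thompson sampling and then plays that arm's empirically best neighbour. It was introduced without a guarantee, on the intuition that this step can only help. We show that its regret is governed by the *upper irredundance number* $\mathrm{IR}$ of the graph, whereas that of plain Thompson sampling is governed by the independence number $\alpha\le\mathrm{IR}$. For $K$ arms and any prior, its Bayesian regret is $O(\sqrt{\mathrm{IR}\,T}+\sqrt{\alpha T\ln K})$. On a graph covered by two cliques, it can be of order $\sqrt{KT}$ up to logarithms. For Bernoulli arms with distinct means we find the exact coefficient of $\ln T$ in the regret, and show that its worst case scales with $\mathrm{IR}$ on every graph. The same formula disproves the published clique cover bound for UCB-MaxN. Finally, skipping the greedy step with probability about $1/\ln K$ restores the guarantee of plain Thompson sampling.

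## 1 Introduction

In a bandit problem with graph feedback, playing an arm reveals the rewards of its neighbours as well as its own. Tossou, Dimitrakakis and Dubhashi (2017) proposed two versions of Thompson sampling for this problem. TS-N plays the arm drawn from the posterior. TS-MaxN treats that arm as a *nominee*, and plays the arm with the best empirical mean in its neighbourhood. They bounded the regret of TS-N by the clique cover number. TS-MaxN did better in their experiments, but was left unanalysed.

The case for TS-MaxN is that the nominee is observed either way, so one may as well collect the larger reward. However, the nominee's other neighbours may go unobserved. Take two cliques joined by a perfect matching, and suppose the uncertain arms lie in the first clique while the better-looking arms lie in the second. TS-N observes all the uncertain arms at once. TS-MaxN crosses the matching and observes them one at a time.

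Here we ask which property of the graph determines the regret once the greedy step is added. The answer is the upper irredundance number, a classical parameter of domination theory. It is the size of the largest set of arms in which each member reveals something that no other member reveals.

## 2 Setting

### 2.1 The stochastic bandit model

There are $K\ge2$ arms $\mathcal V=\{1,\dots,K\}$ and an unknown parameter $\theta$. Given $\theta$, the reward vectors $Y_t\in[0,1]^K$ are i.i.d. over rounds, with means $\mu_a$. Rewards within a round may be correlated. Let $A^*$ be the optimal arm, with ties broken in a fixed way, and let $A_t$ be the arm played in round $t$. The regret is
$$\mathcal L_T=\sum_{t=1}^T(\mu_{A^*}-\mu_{A_t}).$$
We write $\mathbb E_\theta\mathcal L_T$ for its expectation on a fixed problem, and $\mathbb E\mathcal L_T$ for the Bayesian regret under a prior on $\theta$. Conditioning on the history before round $t$ is denoted by $\mathbb P_t$ and $\mathbb E_t$. The divergence between Bernoulli laws is $d(x,y)\ge2(x-y)^2$.

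### 2.2 The graph feedback model

The arms are the vertices of an undirected graph $G$. The neighbourhood $\mathcal N_a$ includes $a$ itself, and round $t$ reveals $Y_{t,a}$ for all $a\in\mathcal N_{A_t}$. Let $O_t(a)$ be the number of observations of $a$ before round $t$. Let $\bar x_t(a)$ be their mean, with $\bar x_t(a)=1/2$ if there are none.

Given $\theta$, the successive observations of an arm are i.i.d. We extend them to an infinite sequence and write $\bar x_{a,k}$ for the mean of the first $k$. Hoeffding's maximal inequality gives
$$\mathbb P(\exists k\ge n:\ \bar x_{a,k}-\mu_a>x\mid\theta)\le e^{-2nx^2},\tag{2.1}$$
and the same bound holds for deviations below the mean.

**Definition 2.1 (Upper irredundance number).** An arm $u$ is a *private neighbour* of $v$ in $S\subseteq\mathcal V$ if $\mathcal N_u\cap S=\{v\}$. We allow $u=v$. The set $S$ is *irredundant* if each of its members has a private neighbour. The largest size of an irredundant set is $\mathrm{IR}=\mathrm{IR}(G)$.

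This notion is due to Cockayne, Hedetniemi and Miller (1978). Independent sets are irredundant, so the independence number satisfies $\alpha\le\mathrm{IR}$. The gap can be very large.

**Definition 2.2 (Matched cliques).** For $m\ge2$, the graph $D_m$ consists of cliques $U=\{u_1,\dots,u_m\}$ and $V=\{v_1,\dots,v_m\}$, together with the edges $u_iv_i$.

Its clique cover and independence numbers are both $2$. However, $V$ is irredundant, so $\mathrm{IR}(D_m)\ge m=K/2$.

## 3 Related work and our contribution

Graph feedback was introduced by Mannor and Shamir (2011). For stochastic rewards, Caron et al. (2012) proposed UCB-N and UCB-MaxN, where the greedy step first appears, and stated clique cover bounds for both. Buccapatnam, Eryilmaz and Shroff (2014) gave an asymptotic lower bound in the form of a linear program.

The analysis of TS-N has since been sharpened several times. Liu, Zheng and Shroff (2018) proved a Bayesian bound of $O(\sqrt{\alpha T\ln K})$. Problem-dependent bounds were obtained by Hu, Mehta and Pan (2019) in terms of cliques, and by Lykouris, Tardos and Wali (2020) and Mehta (2023) in terms of independent sets. These analyses concern policies that play their nominee. We know of no earlier graph-dependent guarantee or lower bound for TS-MaxN.

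We borrow several techniques. Exchanging the sampled arm with the optimal arm is due to Russo and Van Roy (2014), and integrating tail bounds to avoid logarithmic factors is in the spirit of Bubeck and Liu (2013). Turán-type inequalities were used for graph feedback by Cohen, Hazan and Koren (2016). Our count in Lemma 4.4 is a variant of the layering argument of Lykouris et al., and the first half of Lemma 4.5 follows Agrawal and Goyal (2013).

**Contributions.**

1. We bound the Bayesian regret of TS-MaxN in terms of $\mathrm{IR}$ for every graph and prior, and give a modification that depends only on $\alpha$ (Theorem 4.1, Corollary 4.1).
2. We show that the dependence on $\mathrm{IR}$ is necessary. This holds on every graph when neighbours are ranked by posterior mean, and on $D_m$ when they are ranked by empirical mean (Theorems 4.2 and 4.3).
3. We compute the exact asymptotic regret of the original Beta–Bernoulli algorithm. On every graph with $\mathrm{IR}\ge2$, its worst case is of order $\mathrm{IR}\,\ln T/\Delta_{\min}$, where $\Delta_{\min}$ is the smallest gap (Theorem 4.4, Corollary 4.3).
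4. We obtain the exact asymptotic regret of UCB-MaxN, which contradicts Theorem 3 of Caron et al. (Section 5).

## 4 Algorithms and analysis

### 4.1 The TS-MaxN policy

We add one parameter $\lambda\in[0,1]$ to the policy.

> **Algorithm 1: TS-MaxN($\lambda$).** In each round $t$:
>
> 1. Draw a nominee $J_t$ from $p_t(\cdot)=\mathbb P_t(A^*=\cdot)$.
> 2. With probability $\lambda$, play $A_t=J_t$. Otherwise play an arm of highest score in $\mathcal N_{J_t}$.
> 3. Update the posterior with all observed rewards.

The default score is the *empirical score* $\bar x_t(a)$. With this score and $\lambda=0$ we have TS-MaxN, while $\lambda=1$ gives TS-N. For general priors it is equally natural to use the *posterior score* $\mathbb E_t\mu_a$, so we treat both.

In all cases the nominee is observed. Given the history, $(J_t,A_t)$ is independent of $\theta$, and $J_t$ has the same law as $A^*$.

### 4.2 Analysis of the Bayesian regret

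We will show that the optimal arm is observed in roughly a $1/\mathrm{IR}$ fraction of the rounds. The graph enters through the following inequality.

**Proposition 4.1.** *Let $w\ge0$ be weights on the pairs $(j,a)$ with $a\in\mathcal N_j$. Then*
$$\sum_{(j,a),(j',a')}w(j,a)\,w(j',a')\,\mathbf 1\{a'\in\mathcal N_j\}\ \ge\ \frac{(\sum w)^2}{2\,\mathrm{IR}}.$$

*Proof.* The theorem of Motzkin and Straus (1965) states that, for non-negative weights on the vertices of a graph $H$,
$$\sum_{x,y\text{ equal or adjacent}}w_xw_y\ge\Big(\sum_xw_x\Big)^2\Big/\alpha(H),\tag{4.1}$$
where the sum is over ordered pairs.

Let the vertices of $H$ be our pairs, and join distinct pairs $(j,a)$ and $(j',a')$ if $a'\in\mathcal N_j$ or $a\in\mathcal N_{j'}$. In an independent set of $H$, the second coordinates are distinct. They form an irredundant set of $G$, with the first coordinates as private neighbours. Hence $\alpha(H)\le\mathrm{IR}$. By symmetry, the left side of (4.1) is at most twice the sum in the statement. ∎

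From now on let $R=\min\{2\,\mathrm{IR},\ \alpha/\lambda\}\ge1$, with $\alpha/0=\infty$.

**Lemma 4.1.** *For either score and all integers $n,t\ge1$,*
$$\mathbb P(O_t(A^*)<n)\le eRn/t.$$

*Proof.* Put $\psi_t(j)=(1-1/n)^{O_t(j)}\in[0,1]$, with $0^0=1$. Let $z_t=\sum_jp_t(j)\psi_t(j)$ and $g_t=\mathbb E\psi_t(A^*)=\mathbb Ez_t$. Since $A_t$ and $A^*$ are conditionally independent,
$$g_t-g_{t+1}=\frac1n\,\mathbb E\sum_jp_t(j)\,\psi_t(j)\,\mathbb P_t(A_t\in\mathcal N_j).$$

We bound the sum in two ways. First, let $w(j,a)=\mathbb P_t(J_t=j,A_t=a)\,\psi_t(j)$. Then $\sum_aw(j,a)=p_t(j)\psi_t(j)$, and
$$\mathbb P_t(A_t\in\mathcal N_j)\ge\sum_{(j',a')}w(j',a')\mathbf 1\{a'\in\mathcal N_j\}.$$
By Proposition 4.1 the sum is at least $z_t^2/(2\,\mathrm{IR})$. Second, $\mathbb P_t(A_t\in\mathcal N_j)\ge\lambda\sum_{j'\in\mathcal N_j}p_t(j')\psi_t(j')$. Applying (4.1) to $G$ shows that the sum is at least $\lambda z_t^2/\alpha$.

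Jensen's inequality now gives $g_{t+1}\le g_t-g_t^2/(nR)$. So $1/g_{t+1}\ge1/g_t+1/(nR)$ as long as $g_{t+1}>0$. Since $g_1=1$, we get $g_t\le nR/t$. On the event $O_t(A^*)<n$ we have $\psi_t(A^*)\ge(1-1/n)^{n-1}\ge1/e$, and Markov's inequality finishes the proof. ∎

The next two lemmas turn this into a bound on estimation errors.

**Lemma 4.2.** *Let $X\le1$ be a random variable, $b>0$ and $M\ge1$. If $\mathbb P(X>x)\le bn+Me^{-2nx^2}$ for all $x>0$ and all integers $n\ge1$, then $\mathbb EX\le3\sqrt{b(2+\ln M)}$.*

*Proof.* We may assume $b\le1$. Let $x_0=\frac12\sqrt{b(2+\ln M)}$. For $x>x_0$, the choice $n=\lceil\ln(Mx^2/x_0^2)/(2x^2)\rceil$ gives
$$\mathbb P(X>x)\le b+\frac{b\ln(Mx^2/x_0^2)}{2x^2}+\frac{x_0^2}{x^2}.$$
Integrating over $x\le1$, and using the trivial bound below $x_0$,
$$\mathbb EX\le x_0+b+\frac{b(2+\ln M)}{2x_0}+x_0=4x_0+b\le6x_0.\qquad∎$$

**Lemma 4.3.** *For either score,*
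$$\mathbb E[\mu_{A^*}-\bar x_t(A^*)]\le3\sqrt{2eR/t},\qquad \mathbb E[\bar x_t(J_t)-\mu_{J_t}]\le3\sqrt{eR(2+\ln K)/t}.$$

*Proof.* For the first bound, split on whether $O_t(A^*)<n$. Lemma 4.1 and (2.1) give the hypothesis of Lemma 4.2 with $b=eR/t$ and $M=1$. For the second, $O_t(J_t)$ has the same law as $O_t(A^*)$, and a union bound over arms gives $M=K$. ∎

The greedy step favours arms whose means are overestimated. This cost depends only on $\alpha$.

**Lemma 4.4.** *For any policy,*
$$\mathbb E\sum_{t\le T}(\bar x_t(A_t)-\mu_{A_t})\le\sqrt{2\alpha T(3+\ln(K/\alpha))}.$$

*Proof.* Fix $x\in(0,1]$. Let $\tau_a$ be the least $n\ge1$ such that $\bar x_{a,k}-\mu_a\le x$ for all $k\ge n$. By (2.1), $\mathbb P(\tau_a>z)\le e^{-2(z-1)x^2}$ for real $z\ge1$. Call a round $t\le T$ *bad* if $\bar x_t(A_t)-\mu_{A_t}>x$. In a bad round, $O_t(A_t)<\tau_{A_t}$.

Take the last bad round, say with arm $a$, and delete every bad round whose arm is in $\mathcal N_a$. Each deleted round gave an observation of $a$, so at most $\tau_a$ rounds are deleted. Repeat with the remaining bad rounds. The arms chosen form an independent set. Hence, for any $y\ge0$, the number of bad rounds is at most $\alpha y+\sum_a(\tau_a-y)^+$.

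With $y=1+\ln(K/\alpha)/(2x^2)$, this has expectation at most
$$\alpha y+\frac{\alpha}{2x^2}\le\frac B{x^2},\qquad B=\frac\alpha2\big(3+\ln(K/\alpha)\big).$$
The sum in the statement therefore has expectation at most $\int_0^1\min\{T,B/x^2\}\,dx\le2\sqrt{BT}$. ∎

**Theorem 4.1.** *For every graph and prior, TS-MaxN($\lambda$) with the empirical score satisfies*
$$\mathbb E\mathcal L_T\le14\sqrt{RT}+\sqrt{2\alpha T(3+\ln(K/\alpha))}.$$
*With the posterior score, it satisfies $\mathbb E\mathcal L_T\le20\sqrt{RT(2+\ln K)}$.*

*Proof.* With the empirical score, $\mathbb E\bar x_t(A^*)=\mathbb E\bar x_t(J_t)\le\mathbb E\bar x_t(A_t)$. Thus
$$\mathbb E[\mu_{A^*}-\mu_{A_t}]\le\mathbb E[\mu_{A^*}-\bar x_t(A^*)]+\mathbb E[\bar x_t(A_t)-\mu_{A_t}].$$
Sum over $t$, using Lemmas 4.3 and 4.4, $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $6\sqrt{2e}<14$.

With the posterior score, $\mathbb E\mu_{A_t}\ge\mathbb E\mu_{J_t}$. Thus
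$$\mathbb E[\mu_{A^*}-\mu_{A_t}]\le\mathbb E[\mu_{A^*}-\bar x_t(A^*)]+\mathbb E[\bar x_t(J_t)-\mu_{J_t}].$$
Use both parts of Lemma 4.3 and $12\sqrt e<20$. ∎

For TS-MaxN itself we have $R=2\,\mathrm{IR}$. Since the first term has no logarithm, a small $\lambda$ is enough to remove the dependence on $\mathrm{IR}$.

**Corollary 4.1.** *With the empirical score and $\lambda=1/(3+\ln K)$,*
$$\mathbb E\mathcal L_T\le16\sqrt{\alpha T(3+\ln K)}.$$

**Corollary 4.2.** *For a fixed sequence of graphs $G_t$, the posterior-score bound of Theorem 4.1 holds with $R=2\max_t\mathrm{IR}(G_t)$.*

*Proof.* That bound does not use Lemma 4.4, and the proof of Lemma 4.1 uses the graph one round at a time. ∎

### 4.3 Lower bounds

From now on $\lambda=0$. For the posterior score, Theorem 4.1 is tight on every graph that is not complete, up to a factor $O(\sqrt{\ln K})$.

**Theorem 4.2.** *Let $T\ge\mathrm{IR}(G)\ge2$. There is a prior on independent Bernoulli arms for which TS-MaxN with the posterior score has $\mathbb E\mathcal L_T\ge\sqrt{\mathrm{IR}\,T}/288$.*

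*Proof.* Let $v_1,\dots,v_m$ be an irredundant set with $m=\mathrm{IR}$ and private neighbours $u_1,\dots,u_m$. Put $\varepsilon=\frac1{12}\sqrt{m/T}$, and let $\theta$ be uniform on $\{1,\dots,m\}$. The means are:

- $\frac12+\varepsilon\mathbf 1\{\theta=i\}$ for $u_i$;
- $\frac12+\frac34\varepsilon$ for each $v_i\neq u_i$;
- $0$ for all other arms.

Then $A^*=u_\theta$, and $u_i$ has score $\frac12+\varepsilon p_t(u_i)$. Let $\sigma$ be the first round in which some $p_t(u_i)\ge3/4$, and let $I$ be that index.

Before round $\sigma$, the nominee $u_i$ leads to playing $v_i$. Indeed, $\mathcal N_{u_i}$ contains no other $v_k$. If $v_i\ne u_i$, then $v_i$ outscores every $u_k$. If $v_i=u_i$, then $\mathcal N_{u_i}$ contains no other $u_k$ either. Playing $v_i$ reveals $u_i$ and no other $u_k$, and has conditional expected regret at least $\varepsilon/4$.

We now use the usual change of measure (Auer et al. 2002). Let $P_i$ be the law of the history given $\theta=i$, stopped before round $\min\{\sigma,T+1\}$. Let $P_0$ be its law when the same policy is run with every $u_k$ having mean $\frac12$. If $T_i$ counts the plays of $v_i$ in the stopped history, then
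$$\mathrm{KL}(P_0\|P_i)=d(\tfrac12,\tfrac12+\varepsilon)\,E_0T_i\le4\varepsilon^2E_0T_i.$$
Apply Pinsker's inequality to the disjoint events $\{\sigma\le T,I=i\}$ and average over $i$. Since $\sum_iT_i\le T$,
$$\mathbb P(\sigma\le T,\ I=\theta)\le\frac1m+\varepsilon\sqrt{2T/m}\le\frac58.$$
By the definition of $\sigma$, the left side is at least $\frac34\mathbb P(\sigma\le T)$. Hence $\mathbb P(\sigma>T)\ge1/6$, and $\mathbb E\mathcal L_T\ge\varepsilon T/24$. ∎

The empirical score is harder to trap, because noise tends to make some arm of $U$ look good. We prevent this by giving those arms a common noise term.

**Theorem 4.3.** *There is a universal $c>0$ such that, for all $m\ge100$ and $T\ge m\ln m$, some prior on $D_m$ gives TS-MaxN with the empirical score*
$$\mathbb E\mathcal L_T\ge c\sqrt{mT}/(\ln m)^{3/2}.$$

*Proof.* Set
$$k=\lceil44T/m\rceil,\quad\ell=\lceil64\ln m\rceil,\quad n=\ell k,\quad\delta=(\ell n)^{-1/2},\quad\eta=1/(4\sqrt\ell).$$
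Let $\theta$ be uniform on $\{1,\dots,m\}$. Arms in $V$ always pay $\frac12$, so their score is always $\frac12$. Arm $u_i$ pays $\frac12+\frac14(Z_t+\eta\xi_{t,i})$. Given $\theta$, the $Z_t$ and $\xi_{t,i}$ are independent signs, where $Z_t$ has mean $0$ and $\xi_{t,i}$ has mean $\delta\mathbf 1\{\theta=i\}$. Every arm other than $u_\theta$ has gap $\eta\delta/4$.

The nominee always lies in $U$, and $v_i$ can be played only when $J_t=u_i$. An observation of $u_i$ reveals both signs. Therefore $p_t(u_i)$ is proportional to $\prod(1+\delta\xi_{s,i})$, the product being over the past observations of $u_i$. Call round $t$ *flat* if $\max_ip_t(u_i)\le8/m$.

We define three kinds of partial sums, each extended to an infinite random walk:

- $S_0(s)$ sums $Z_t$ over the first $s$ rounds in which an arm of $U$ is played.
- $S_i(s)$ sums $Z_t$ over the first $s$ plays of $v_i$.
- $\Xi_i(s)$ sums $\xi_{t,i}$ over the first $s$ observations of $u_i$.

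Consider the following four events.

1. $S_0(n)\le-\sqrt n/2$. Since $\mathbb ES_0(n)^4\le3n^2$, the Paley–Zygmund inequality and symmetry give probability at least $3/32$.
2. $|S_i(s)|<\sqrt n/4$ for all $i\ge1$ and $s\le k$. By Hoeffding's maximal inequality this fails with probability at most $2me^{-\ell/32}\le2/m$.
3. $|\Xi_i(s)|\le\sqrt{\ell n}$ for all $i$ and $s\le2n$. The drift is at most $2n\delta\le\sqrt{\ell n}/2$, so this fails with probability at most $2me^{-\ell/16}\le2/m^3$.
4. Each $u_i$ is nominated in fewer than $k$ flat rounds up to time $T$. This fails with probability at most $m\binom Tk(8/m)^k\le m2^{-k}\le m^{-29}$.

All four hold with probability at least $1/16$. We show by induction that they make every round $t\le T$ flat.

Suppose all rounds before $t$ are flat. By event 4, each $v_i$ has so far been played $k_i<k$ times. If at some point $U$ has been played exactly $n$ times, then the score of each $u_i$ minus $\frac12$ has the sign of
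$$S_0(n)+S_i(k_i')+\eta\,\Xi_i(n+k_i'),$$
for some $k_i'\le k_i$. This is negative by events 1–3, so the policy plays in $V$. Thus $U$ has been played at most $n$ times, and $O_t(u_i)\le2n$ for all $i$.

Now use event 3 and the inequalities $x-x^2\le\ln(1+x)\le x$ for $|x|\le\frac12$. The logarithm of each likelihood product lies in $[-1-2/\ell,\,1]$. Hence $p_t(u_i)\le e^{2+2/\ell}/m\le8/m$, which completes the induction.

In a flat round, $\mathbb P_t(A_t=u_\theta)\le8/m\le\frac12$. Therefore
$$\mathbb E\mathcal L_T\ge\frac{T\eta\delta}{128}=\frac{T}{512\,\ell^{3/2}\sqrt k}.\qquad∎$$

**Remark 4.1.** On the same problem TS-N has regret $O(\sqrt{T\ln m})$. So does TS-MaxN if the matching is deleted, since then $\mathrm{IR}=2$. Thus the greedy step can multiply the regret by $\sqrt K$ up to logarithms, and so can the addition of edges.

### 4.4 Analysis of the asymptotic regret

We now fix a Bernoulli problem with $1>\mu_1>\dots>\mu_K>0$ and gaps $\Delta_j=\mu_1-\mu_j$. All probabilities in this subsection refer to this problem. We consider the algorithm as stated by Tossou et al. It draws independent samples $\nu_t(j)\sim\mathrm{Beta}(1+s,1+k-s)$, where arm $j$ has had $s$ successes in $k$ observations. It nominates the arm with the largest sample, and uses the empirical score.

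We also treat UCB-MaxN. This instead nominates the arm with the largest index $\bar x_t(j)+\sqrt{2\ln t/O_t(j)}$, taken to be infinite for unobserved arms.

For $j\ge2$, define the *demand* of arm $j$ by
$$n_j=1/d(\mu_j,\mu_1)\ \text{ for TS-MaxN},\qquad n_j=2/\Delta_j^2\ \text{ for UCB-MaxN}.$$
We will use one fact repeatedly. For any arm $a$ and any $x>0$:

$(\ast)$ The number of rounds in which $a$ is observed while $O_t(a)=0$ or $|\bar x_t(a)-\mu_a|\ge x$ has finite expectation.

Indeed, each value of $O_t(a)$ occurs in at most one such round, so the expectation is at most $1+2\sum_{k\ge1}e^{-2kx^2}$.

**Lemma 4.5.** *Both policies have the following properties.*

*(P1) For $j\ge2$ and $\varepsilon>0$, the number of rounds with $J_t=j$ and $O_t(j)\ge(1+\varepsilon)n_j\ln t$ has finite expectation.*

*(P2) Almost surely, $O_t(j)\to\infty$ for all $j$, and $\liminf_tO_t(j)/\ln t\ge n_j$ for $j\ge2$.*

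*Proof.* Let $q_{j,k}(y)$ be the probability that the sample of arm $j$ exceeds $y$, given its first $k$ observations. If these contain $s$ successes, then $q_{j,k}(y)=\mathbb P(\mathrm{Bin}(k+1,y)\le s)$. Standard binomial estimates give:

- (a) $q_{j,k}(y)\le e^{-kd(s/k,y)}$ if $s\le ky$;
- (b) $1-q_{j,k}(y)\le e^{-kd(s/k,y)}$ if $s\ge ky$;
- (c) $q_{j,k}(y)\ge(1-y)\,\mathbb P(\mathrm{Bin}(k,y)=s)\ge\frac{1-y}{k+1}e^{-kd(s/k,y)}$.

*(P1) for TS-MaxN.* Choose $\mu_j<x<y<\mu_1$ with $(1+\varepsilon)n_jd(x,y)>1$. Rounds with $J_t=j$ and $\bar x_t(j)>x$ are covered by $(\ast)$. By (a), the event that $O_t(j)\ge(1+\varepsilon)n_j\ln t$, $\bar x_t(j)\le x$ and $\nu_t(j)>y$ has probability at most $t^{-(1+\varepsilon)n_jd(x,y)}$, which is summable.

In the remaining rounds, all samples are at most $y$. Independence of the samples gives
$$\mathbb P_t\big(\max_i\nu_t(i)\le y\big)\le\big(1/q_{1,O_t(1)}(y)-1\big)\,\mathbb P_t(J_t=1).$$
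Each nomination of arm 1 increases $O_t(1)$. So the expected number of these rounds is at most $\sum_{k\ge0}\mathbb E[1/q_{1,k}(y)-1]$.

To see that this is finite, choose $z\in(y,\mu_1)$ so close to $y$ that
$$\beta=z\ln\frac{\mu_1}y+(1-z)\ln\frac{1-\mu_1}{1-y}<0.$$
This is possible because the expression equals $-d(y,\mu_1)$ at $z=y$. By the first inequality in (c), outcomes with $s\le zk$ contribute at most $(k+1)e^{\beta k}/(1-y)$ to the $k$th term. By (b), outcomes with $s>zk$ contribute at most $e^{-kd(z,y)}/(1-e^{-d(z,y)})$. Both bounds are summable.

*(P2) for TS-MaxN.* Fix $j$ and $\kappa>d(\mu_j,\mu_1)$, and choose $y\in(\mu_1,1)$ with $d(\mu_j,y)<\kappa$. By the strong law, (a) and (c), almost surely
$$\inf_k\big(1-q_{i,k}(y)\big)>0\ \text{ for all }i,\qquad\inf_ke^{\kappa k}q_{j,k}(y)>0.$$
Hence $\mathbb P_t(J_t=j)\ge\rho e^{-\kappa O_t(j)}$ for all $t$, with a random $\rho>0$.

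Let $W_k=\sum_t\mathbb P_t(J_t=j)\mathbf 1\{O_t(j)=k\}$. Arm $j$ is nominated at most once while $O_t(j)=k$, so $\mathbb EW_k\le1$. Thus $W=\sum_kW_k/(k+1)^2$ is almost surely finite. At most $W(k+1)^2e^{\kappa k}/\rho$ rounds have $O_t(j)=k$, which gives
$$t\le(W/\rho)\,(O_t(j)+1)^3e^{\kappa O_t(j)}.$$
So $O_t(j)\to\infty$ and $\liminf O_t(j)/\ln t\ge1/\kappa$. Now let $\kappa$ decrease to $d(\mu_j,\mu_1)$.

*UCB-MaxN.* The index of arm 1 is below $\mu_1$ with probability at most $t^{-3}$. Otherwise, a round $t\ge2$ counted in (P1) has $\bar x_t(j)\ge\mu_1-\Delta_j/\sqrt{1+\varepsilon}>\mu_j$. So (P1) follows from $(\ast)$.

Consequently, almost surely arm 1 is nominated in all but $O(\ln t)$ of the first $t$ rounds, and its index tends to $\mu_1$. For large $t$ it is nominated in some round $s\in[t/2,t]$. In that round every other index is at most $\mu_1+o(1)$. This forces $O_s(j)\to\infty$, and then $O_t(j)\ge O_s(j)\ge(n_j-o(1))\ln t$. ∎

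Let $f(j)=\min\mathcal N_j$ be the truly best neighbour of $j$. Define $c_K,c_{K-1},\dots,c_2$, in this order, by
$$c_v=\max_{j:\,f(j)=v}\Big(n_j-\sum_{w\in\mathcal N_j\setminus\{v\}}c_w\Big)^+,\tag{4.2}$$
with $c_v=0$ if there is no such $j$. Only indices $w>v$ occur on the right. In words, each arm supplies whatever demand the worse arms have left unmet, among the arms for which it is the best neighbour.

**Theorem 4.4.** *Let $M_t(v)$ be the number of plays of $v$ before round $t$. For both policies and every $v\ge2$, $M_t(v)/\ln t\to c_v$ almost surely and in $L^1$. In particular,*
$$\lim_{T\to\infty}\frac{\mathbb E_\theta\mathcal L_T}{\ln T}=\Lambda(G,\mu):=\sum_{v\ge2}\Delta_vc_v.$$

*Proof.* By (P2) all empirical means converge, so eventually $A_t=f(J_t)$. Also $O_t(j)=\sum_{w\in\mathcal N_j}M_t(w)$. We prove almost sure convergence by downward induction on $v$.

For each $j$ with $f(j)=v$, (P2) and the induction hypothesis give
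$$\liminf_t\frac{M_t(v)}{\ln t}\ge n_j-\sum_{w\in\mathcal N_j\setminus\{v\}}c_w.$$
So the lower limit is at least $c_v$.

For the upper limit, we may assume that $v$ is played infinitely often. Fix $\varepsilon>0$, and let $s$ be the last round before $t$ in which $v$ was played. For large $t$, the nominee $j=J_s$ has $f(j)=v$. By (P1), it also has $O_s(j)<(1+\varepsilon)n_j\ln s$. Therefore
$$M_t(v)=1+O_s(j)-\sum_{w\in\mathcal N_j\setminus\{v\}}M_s(w)\le\big(c_v+\varepsilon n_2+o(1)\big)\ln t.$$
Letting $\varepsilon\to0$ completes the induction.

It remains to dominate $M_t(v)/\ln t$. A suboptimal play has either $J_s\ne1$, or $J_s=1\neq A_s$. By (P1), the number of rounds of the first kind is at most $\sum_{j\ge2}(2n_j\ln t+1)$ plus a fixed integrable variable. In a round of the second kind, both arm 1 and arm $A_s$ are observed, and one of them has an empirical mean wrong by at least $\Delta_2/2$. By $(\ast)$, the total number of such rounds is integrable. Dominated convergence gives the $L^1$ limit. ∎

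The irredundance number now appears for the original algorithm on every graph.

**Corollary 4.3.** *For TS-MaxN and every graph $G$,*
$$\frac{\mathrm{IR}-1}2\ \le\ \sup_\mu\ \Delta_{\min}\,\Lambda(G,\mu)\ \le\ 2\,\mathrm{IR}.$$
*The supremum is over all assignments of distinct means in $(0,1)$ to the vertices.*

*Proof.* For the upper bound, fix $x>0$ and let $S=\{v:c_v>0,\ \Delta_v\ge x\}$. For $v\in S$, let $j_v$ attain the maximum in (4.2). Since $\Delta_{j_v}\ge\Delta_v$,
$$\sum_{w\in\mathcal N_{j_v}}c_w=n_{j_v}\le\frac1{2x^2}.$$
Proposition 4.1, with weight $c_v$ on the pair $(j_v,v)$ for each $v\in S$, gives $\sum_{v\in S}c_v\le\mathrm{IR}/x^2$. Hence
$$\Lambda=\int_0^\infty\sum_{v:\,\Delta_v\ge x}c_v\,dx\le\int_0^\infty\frac{\mathrm{IR}\,dx}{\max\{x,\Delta_{\min}\}^2}=\frac{2\,\mathrm{IR}}{\Delta_{\min}}.$$

For the lower bound, let $S=\{v_1,\dots,v_m\}$ be irredundant with $m=\mathrm{IR}\ge2$ and private neighbours $u_i$. Give $v_1$ the mean $\frac12+\Delta$. Give the arms $v_i,u_i$ with $i\ge2$ distinct means in $(\frac12-\Delta^2,\frac12)$, so that $S$ consists of the $m$ best arms. Give the remaining arms distinct means below $\frac14$.

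Then $f$ maps $S$ into $S$, and $f(u_i)=v_i$. If $f(j)\notin S$, then $j$ has mean below $\frac14$, so $n_j\le8$. Hence $c_w\le8$ for all $w\notin S$. For $i\ge2$ it follows that
$$c_{v_i}\ge n_{u_i}-8K=\frac{1+o(1)}{2\Delta^2}\qquad(\Delta\to0).$$
Each of these $m-1$ arms has gap at least $\Delta_{\min}\ge\Delta$, which proves the claim. ∎

**Remark 4.2.** For TS-N the corresponding quantity is at most $\alpha$. The proof of (P1) applies to it unchanged. Outside the rounds counted in (P1), the deletion argument of Lemma 4.4 bounds the plays with gap at least $x$ by $\alpha\big(1+(1+\varepsilon)\ln T/(2x^2)\big)$. Integrating as above gives $\limsup_T\mathbb E_\theta\mathcal L_T/\ln T\le\alpha/\Delta_{\min}$.

## 5 Examples

**Erdős–Rényi graphs.** An irredundant set of size $r$, with its private neighbours, forces the $\binom r2$ distinct pairs $v_iu_j$ with $i<j$ to be non-edges. With edge probability $p$, we therefore have
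$$\mathbb P(\mathrm{IR}\ge r)\le K^{2r}(1-p)^{r(r-1)/2}.$$
This is at most $K^{-r/2}$ once $r\ge1+5(\ln K)/p$. For fixed $p\in(0,1)$, then, $\mathrm{IR}=O(\ln K)$ with high probability, which is the same order as $\alpha$. This is consistent with the good performance that Tossou et al. report on dense random graphs.

**Planted partition model.** Take two planted cliques of size $m$, and include each edge between them independently with probability $1/m$. Consider the cross edges that meet no other cross edge. Their endpoints in one clique form an irredundant set, so
$$\mathbb E\,\mathrm{IR}\ge m(1-1/m)^{2m-2}\ge m/e^2.$$
The clique cover number is at most $2$. By Corollary 4.3, a sparse set of links between the two communities makes the worst-case asymptotic regret of TS-MaxN linear in $K$, on average over the graph.

**The clique cover bound for UCB-MaxN.** Theorem 3 of Caron et al. (2012) states that, for any clique cover $\mathcal C$, the regret of UCB-MaxN is at most
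$$8\sum_{C\in\mathcal C}\frac{\max_{i\in C}\Delta_i}{\min_{i\in C}\Delta_i^2}\,\ln T+O(1).$$
As usual, a clique consisting of the optimal arm alone contributes nothing.

Add an isolated arm to $D_m$. Choose distinct means close to $1$ for this arm, close to $\frac12$ on $V$, and close to $0$ on $U$. The stated coefficient of $\ln T$ is then arbitrarily close to $8(2+1)=24$.

On the other hand, $f(u_i)=v_i$, and no arm has its best neighbour in $U$. So (4.2) gives $c_{u_i}=0$ and $c_{v_i}\ge n_{u_i}\ge2$. By Theorem 4.4, the true coefficient is at least $2\sum_i\Delta_{v_i}$, which is arbitrarily close to $m$. The stated bound therefore fails for $m\ge25$.

The proof given there uses that the played arm has an index at least that of the optimal arm, which is guaranteed only for the nominee. The bound for UCB-N in the same paper is not affected.

## 6 Conclusion

Playing the best neighbour of the sampled arm replaces the independence number by the upper irredundance number in the regret of Thompson sampling. This is harmless when the two are comparable, but it can cancel almost all the benefit of side observations on a graph covered by two cliques. Playing the nominee in about a $1/\ln K$ fraction of the rounds removes the risk from the Bayesian regret.

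Two questions remain. For the empirical score, our asymptotic characterisation holds on every graph, but our lower bound of order $\sqrt T$ is proved only on $D_m$ and uses correlated rewards. We have not determined the worst-case Bayesian regret for this score on each individual graph. In addition, Theorem 4.4 assumes distinct means, and it would be interesting to know what happens when neighbours are tied.
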